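# Zeroth-Order Methods for Nonconvex Nonsmooth Stochastic Optimization over Exponentially Thin Hidden Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic minimization of a Lipschitz function over an arbitrary closed set that is visible only through failed evaluations. The Goldstein Frank–Wolfe gap tests a point against contractions of a convex set. We replace contractions by a general $D$-dimensional family of vector fields, which gives a criterion that stays informative on thin, curved and nonconvex sets. We prove that it can be met with $\mathcal O(d\delta^{-1}\epsilon^{-3})+\tilde{\mathcal O}(D^3\delta^{-1}\epsilon^{-1})$ function queries, without projections, linear optimization or constraint values. The first term is the optimal unconstrained rate. The thickness of the set enters only the second term, and only polylogarithmically. As consequences, we obtain Frank–Wolfe stationary points of star-shaped sets, KKT points under exponentially weak constraint qualifications, and KKT points for unknown polynomial equalities with exponentially small tolerance. The main tool is a reduction from separation to membership that does not need convexity.

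## 1. Introduction

We are concerned with the problem

$$\min_{x\in\Omega}F(x):=\mathbb E_\xi[f(x;\xi)],\tag{1}$$

where $f(\cdot;\xi)$ is Lipschitz and $\Omega\subseteq\mathbb R^d$ is closed. The constraints are *hidden*: an evaluation outside $\Omega$ fails and reveals nothing else. This happens when a simulator crashes, or when feasibility is the hard label of a classifier.

For convex $\Omega$, Liu et al. (2024) introduced the Goldstein Frank–Wolfe stationary point (GFWSP) and gave finite-time zeroth-order methods. Buzaglo & Kornowski (2026) brought their rate down to the unconstrained one. Both works need an oracle that optimizes over $\Omega$, and their estimators evaluate $f$ outside $\Omega$. We ask whether the unconstrained rate survives when the function oracle is all we have and the set is neither convex nor well conditioned.

There are two obstacles. The first is the criterion. Stationarity on general sets is usually defined through feasible directions, but a thin curved set has none at scale $\delta$, so every point passes the test. The second is conditioning. For convex bodies, cutting-plane methods have logarithmic dependence on the inradius because membership queries yield separating hyperplanes. A nonconvex boundary can be rough at every scale that we examine.

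We overcome both. We read the Frank–Wolfe direction $u-y$ as a vector field that points into $\Omega$, and we test stationarity against a whole dictionary of such fields. The resulting notion is the Goldstein flow stationary point (GFSP). We then show that a failed evaluation can be turned into a cutting plane in the space of fields. Table 1 lists the results.

**Table 1.** Function query complexity, with the Lipschitz constant, initial gap and diameter treated as constants. In our bounds, inradii, tolerances and qualification constants appear only in the logarithms hidden by $\tilde{\mathcal O}$. Corollaries 5.3 and 5.5 assume $\delta=\mathcal O(\epsilon)$.

| Result | Feasible set | Set oracle | Criterion | Queries |
|---|---|---|---|---|
| Liu et al. (2024) | convex | linear optimization | GFWSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ |
| Buzaglo & Kornowski (2026) | convex | linear optimization | GFWSP | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
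| Theorem 5.2 | any closed set | none | GFSP | $\mathcal O(d\delta^{-1}\epsilon^{-3})+\tilde{\mathcal O}(D^3\delta^{-1}\epsilon^{-1})$ |
| Corollary 5.3 | convex | none | GFWSP | $\mathcal O(d\delta^{-1}\epsilon^{-3})+\tilde{\mathcal O}(d^2\delta^{-1}\epsilon^{-1})$ |
| Corollary 5.4 | Lipschitz inequality | none | KKT | $\mathcal O(d\delta^{-1}\epsilon^{-3})+\tilde{\mathcal O}(d^3\delta^{-1}\epsilon^{-1})$ |
| Corollary 5.5 | $m$ equations of degree $p$ | none | KKT | $\mathcal O(d\delta^{-1}\epsilon^{-3})+\tilde{\mathcal O}(d^{\mathcal O(mp)}\delta^{-1}\epsilon^{-1})$ |

**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 defines the criterion and relates it to standard ones. Section 5 gives the algorithms and their guarantees, and Section 6 concludes. The proofs are in the appendix.

## 2. Related Works

### 2.1. Non-Asymptotic Analysis of Nonconvex Nonsmooth Optimization

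Zhang et al. (2020) showed that Goldstein stationary points can be found at a dimension-free rate, and Cutkosky et al. (2023) obtained the optimal stochastic rate through online learning. Zeroth-order methods were developed by Lin et al. (2022) and Chen et al. (2023). Kornowski & Shamir (2024) reached $\mathcal O(d\delta^{-1}\epsilon^{-3})$ queries. Matching lower bounds are due to Zhang et al. (2026) on balls and Xia & Yuan (2026) on $\mathbb R^d$.

### 2.2. Constrained Optimization

**Explicit Constraints.** Besides the two works in Table 1, Li et al. (2026) treat convex regularizers and Sahinoglu et al. (2025) treat known manifolds. Grimmer & Jia (2023) find Goldstein KKT points from values and subgradients of the constraints, at a cost polynomial in the inverse qualification constant.

**Hidden Constraints.** Audet & Dennis (2006) prove asymptotic stationarity of direct sear&#99;h along hypertangent directions. For convex sets, membership suffices for optimization (Grötschel et al., 1988). It takes $\tilde{\mathcal O}(d^2)$ queries (Lee et al., 2018), which is nearly optimal (Vempala, 2026). Simulating each projection of Buzaglo & Kornowski (2026) in this way would cost $\tilde{\mathcal O}(d^2\delta^{-1}\epsilon^{-3})$ queries,and only for convex sets.

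**Techniques.** Our outer loop follows the anchored online-to-nonconvex conversion of Buzaglo & Kornowski (2026). The learner combines exponential weights under a Gaussian prior (van der Hoeven et al., 2018) with center-of-gravity cuts (Bertsimas & Vempala, 2004). Cutting planes were applied to nonconvex objectives by Lee & Valiant (2016) and Davis et al. (2022). Vector fields serve as local deviations in games (Cai et al., 2024; Ahunbay, 2024). Our separation routine uses the Gaussian rotation of Pisier (1986). It also borrows from quantitative differentiation the principle that finite perimeter limits the number of rough scales (Cheeger et al., 2011).

## 3. Preliminaries

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $Z$ for a standard Gaussian vector in $\mathbb R^d$. Matrix norms are operator norms, and $\|w\|_T^2=w^\top Tw$. The letters $c,C$ denote absolute constants. For a Lipschitz function $h$ on $\mathbb R^d$, the Goldstein subdifferential $\partial_\delta h(x)$ is the convex hull of its Clarke subgradients on $\mathbb B(x,\delta)$.

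Fix $\delta>0$, $0<\epsilon\le G$ and $0<\eta\le1$. The parameter $\eta$ may be exponentially small.

**Assumption 3.1.** The set $\Omega$ is closed. We are given $x_0$ with $\mathbb B(x_0,\eta\delta)\subseteq\Omega$ and $F(x_0)-\inf_\Omega F\le\Delta$.

**Assumption 3.2.** Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\Omega$, and $\mathbb E[L(\xi)^2]\le G^2$.

The only oracle is the function query oracle (FQO). It returns $f(y;\xi)$ if $y\in\Omega$ and reports failure otherwise. We use each sample $\xi$ at no more than two points. Complexity means the number of FQO calls, including failed ones.

## 4. The Approximate Stationarity for Hidden Constraints

### 4.1. Definitions of Approximate Stationarity

**Definition 4.1.** A *dictionary* is a known map $V:\mathbb B(0,1)\to\mathbb R^{d\times D}$ such that

$$\|V(z)\|\le1,\qquad \|V(z)-V(z')\|\le\|z-z'\|,\qquad V(z)V(z)^\top\succeq\eta^2I.$$

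Its *fields at $x$* are $X(y)=V((y-x)/\delta)\,w$ for $\|w\|\le1$.

Note that $D\ge d$. We extend $V$ to $\mathbb R^d$ by first projecting onto the unit ball.

**Definition 4.2.** Let $U$ be the open ball of radius $\delta$ around $x\in\Omega$, and let $X$ be a field at $x$.

- $X$ is *inward* if, for all $y\in\Omega\cap U$, $\|e\|\le1$ and $0\le t\le\eta\delta$, the point $y+t(X(y)+\eta e)$ lies in $\Omega$ whenever it lies in $U$.
- $X$ is *descending* if $\langle\nabla F(y),X(y)\rangle\le-\epsilon$ for almost every $y\in U\cap\operatorname{int}\Omega$.

We call $x$ a $(\delta,\epsilon,\eta)$-*Goldstein flow stationary point* (GFSP) if no field at $x$ is both inward and descending.

The definition involves no description of $\Omega$ by constraint functions and no extension of $F$. It becomes stronger as $\eta$ decreases.

### 4.2. Properties of the Proposed Stationary Points

Three dictionaries recover three standard criteria. In these statements, $F$ may be extended to $\mathbb R^d$ in any $G$-Lipschitz way.

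We begin with contractions. The *kernel* $\ker\Omega$ is the closed convex set of points $u$ with $[u,y]\subseteq\Omega$ for all $y\in\Omega$. It equals $\Omega$ when $\Omega$ is convex.

**Proposition 4.3.** *Let $V(z)=[I,-z]/\sqrt2$. Suppose that $\Omega$ has diameter at most $B$ and $\mathbb B(x_0,r)\subseteq\ker\Omega$. If $\epsilon\le GB$, $\delta\le\epsilon/(4G)$ and $\eta\le\epsilon r/(12GB^2)$, then every $(\delta,\epsilon/(6B),\eta)$-GFSP $x$ satisfies*

$$\min_{g\in\partial_\delta F(x)}\ \max_{u\in\ker\Omega}\ \langle g,x-u\rangle\le\epsilon.\tag{2}$$

For convex $\Omega$, condition (2) is the definition of a $(\delta,\epsilon)$-GFWSP. Next we consider constant fields.

**Proposition 4.4.** *Let $V=I$ and $\Omega=\{h\le0\}$, where $h$ is $H$-Lipschitz. Call $y\in\Omega$ active if $h$ vanishes somewhere in $\mathbb B(y,\delta)$. Suppose that $\operatorname{dist}(0,\partial_\delta h(y))\ge\varsigma>0$ at active points. If $\eta\le\varsigma\epsilon/(4HG)$, then for every $(\delta,\epsilon,\eta)$-GFSP $x$ there is $\beta\ge0$ with*

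$$\operatorname{dist}\big(0,\partial_\delta F(x)+\beta\,\partial_\delta h(x)\big)\le2\epsilon.\tag{3}$$

*If $x$ is not active, then $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.*

Constant fields say nothing about equality constraints. For example, the shell $\{y:|\|y\|^2-1|\le r\}$ contains no segment longer than $\sqrt{8r}$, so no constant field is inward when $r<\delta^2/8$. For such sets we use the *polynomial dictionary* of degree $P$,

$$V(z)w=c_P\sum_{j=0}^P W_j\,z^{\otimes j},\qquad c_P=(P+1)^{-3/2}.$$

Here $w$ lists the entries of the matrices $W_j\in\mathbb R^{d\times d^j}$, so $D\le(P+1)d^{P+1}$.

**Proposition 4.5.** *Let $q:\mathbb R^d\to\mathbb R^m$ be a polynomial map of degree at most $p$. Suppose that $\{\|q\|\le1\}$ is compact and that the Jacobian $J$ has rank $m$ on it. Let $\Omega=\{\|q\|\le r\}$ and $P=2mp$. There is $c_q>0$, depending only on $q$ and $p$, such that the following holds. If $r\le\delta\le c_q\epsilon/G$ and $\eta\le c_qr$, then every $(\delta,c_P\epsilon/4,\eta)$-GFSP $x$ satisfies*

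$$\min_{g\in\partial_\delta F(x),\ \beta\in\mathbb R^m}\|g+J(x)^\top\beta\|\le\epsilon.\tag{4}$$

## 5. Zeroth-Order Stochastic Methods

### 5.1. Zeroth-Order Normal Estimator

Suppose that moving in direction $u$ takes us out of a set $A$. We want a hyperplane that approximately separates $u$ from the directions that never leave $A$. The gradient of a smoothed indicator of $A$ is a natural candidate, but on a rough boundary it can be too small to estimate. Algorithm 1 therefore zooms in until the smoothed indicator drops steeply.

Given $\mu$ and $R$, put

$$l=\log(1/\mu),\quad n=\lceil\mu^{-5}\rceil,\quad \rho_k=n^{-k}l^{-2},\quad \kappa=\frac1{1000\,l^2},\quad P_k(y)=\Pr[y+\rho_kZ\in A].$$

To *label* a time $t$ on a curve $\gamma_k$, estimate $P_k(\gamma_k(t))$ from $Cl$ samples. The label is *high* if the estimate exceeds $0.6$, *low* if it is below $0.4$, and *mixed* otherwise.

> **Algorithm 1** Normal$(A,u,R,\mu)$
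>
> Start with $I_1=[0,1]$ and $\gamma_1(t)=tu$. For levels $k=1,\dots,\lceil10l\rceil$, perform steps 1 and 2.
>
> 1. Split $I_k$ into $n$ equal cells and set $J=I_k$. While $J$ has more than 100 cells, label 28 consecutive grid times, starting at the midpoint of $J$ (rounded down).
>    - If all are mixed, go to step 2.
>    - Otherwise, move the left end of $J$ to a high time or its right end to a low time.
>
>    Once $J$ has at most 100 cells, go to step 3.
> 2. Choose $I_{k+1}=[t^-,t^+]$ uniformly among the 27 cells just labeled. By rejection, with at most $Cl$ trials each, draw Gaussians $Z_k,Z_k'$ conditioned on $\gamma_k(t^-)+\rho_kZ_k\in A$ and $\gamma_k(t^+)+\rho_kZ_k'\notin A$. Pass to the next level with
> $$\gamma_{k+1}(t)=\gamma_k(t)+\rho_k(Z_k\cos\vartheta_k+Z_k'\sin\vartheta_k),\qquad \vartheta_k=\tfrac\pi2n^k(t-t^-).$$
> 3. Draw $\lceil12l/\kappa\rceil$ uniform times $t\in J$. For each, let $\hat h$ be the mean of $CR^2l/\kappa^2$ copies of $Z\,\mathbf 1[\gamma_k(t)+\rho_kZ\in A]$. Return $\hat h/\|\hat h\|$ for the $\hat h$ that maximizes $\psi(\hat h)=\|\hat h\|/50-\langle\hat h,u\rangle$.
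>
> If a limit is exhausted or $\hat h=0$, return any unit vector.

**Theorem 5.1.** *Let $\mu$ be below a suitable absolute constant, and let $\sqrt d\le R\le1/\mu$. Let $A$ be a Borel set with $A+\mathcal C\subseteq A$, where $\mathcal C$ is an unknown cone containing a ball $\mathbb B(v_0,\mu)$ with $\|v_0\|\le1$. Suppose that*

$$\|u\|\le2,\qquad \mathbb B(0,\mu)\subseteq A,\qquad \mathbb B(u,\mu)\cap A=\emptyset.$$

*Fix an unknown list of at most $1/\mu$ vectors $v\in\mathcal C$ with $\|v\|\le R$. Algorithm 1 makes $\mathcal O(R^2l^8)$ membership queries. With probability at least $1-\mu$, they all lie in $\mathbb B(0,3)$ and the output is a unit vector $g$ with*

$$\langle g,u\rangle\le\tfrac1{50},\qquad \langle g,v\rangle\ge-\tfrac1{50}\ \text{ for every listed }v.\tag{5}$$

### 5.2. Zeroth-Order Stochastic Flow Algorithm

Rescale space and values so that $\delta=G=1$. Set $K=\lceil220(1+\Delta/\epsilon)\rceil$ and replace $\eta$ by $\min\{\eta,(c_0\epsilon/(DK))^{10}\}$, which only strengthens the goal. Then put

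$$\lambda=2D\log\frac1\eta,\qquad N=\lceil C_0(d\epsilon^{-2}+\lambda\epsilon^{-4/3})\rceil,\qquad \alpha=\frac{16}{N\epsilon},\qquad \sigma=\eta^{11}.$$

The absolute constant $C_0$ is chosen large, and then $c_0$ small. A *probe at $m$* is a query at $m+\sigma Z$ with a fresh $Z$.

> **Algorithm 2** ZOSFlow Method
>
> Set $x=x_0$. Run $K$ epochs of steps 1 and 2, and return the starting point of a uniformly random epoch.
>
> 1. Set $\mathcal W=\mathbb B(0,2)\subset\mathbb R^D$. For rounds $i=1,\dots,N$:
>    - Let $w_i$ and $\Sigma_i$ be the mean and covariance of the density on $\mathcal W$ given by
>    $$p_{i-1}(w)\propto\exp\Big(-\tfrac\lambda2\|w\|^2-\lambda\alpha\sum_{j<i}\langle\ell_j,w\rangle\Big).$$
>    - Solve $\dot\chi=V(\chi-x)w_i$ with $\chi(0)=x$. Draw $t_i$ uniformly from $[0,1/4]$ and set $m_i=\chi(t_i)$.
>    - Take probes $y_i=m_i+\sigma Z_i$ and $y_i'$ at $m_i$, and a probe $y_i''$ at $\chi(1/4)$. The round is *clean* if all three are feasible.
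>    - In a clean round, set $\ell_i=\sigma^{-1}\big(f(y_i;\xi_i)-f(y_i';\xi_i)\big)V(m_i-x)^\top Z_i$. Otherwise set $\ell_i=0$ and perform a cut.
>    - Leave the loop if $\sum_{j\le i}\langle\ell_j,w_j\rangle\le-N\epsilon/2$ or if at least $43\lambda$ cuts have been made.
> 2. Draw $i$ uniformly from $\{1,\dots,N\}$. If round $i$ was played and clean, average $N$ fresh samples of $f(y_i'';\xi)-f(x;\xi)$. If the average is negative, set $x=y_i''$.
>
> **Cut.** Start from the feasible point $x$ at time $0$ and a failed probe. Bisect time along $\chi$, using probes, until a feasible point $a$ and a later infeasible point $b$ have time gap $s\le\eta^5$. Put
> $$M=V(a-x),\qquad S=M(\Sigma_i+w_iw_i^\top)M^\top,\qquad u=S^{-1/2}(b-a)/s.$$
> Compute $g=\text{Normal}\big(S^{-1/2}(\Omega-a)/s,\ u,\ 31\lambda,\ \eta^{10}\big)$. Intersect $\mathcal W$ with $\{w:\langle g,S^{-1/2}Mw\rangle\ge-1/50\}$.

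The origin stays in the interior of $\mathcal W$, so the densities are well defined. Computing their moments and the paths $\chi$ requires no oracle calls. Our main result is the following.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, and for any dictionary, Algorithm 2 returns a $(\delta,\epsilon,\eta)$-GFSP with probability at least $3/4$. In the original units, the number of FQO calls is*

$$\mathcal O\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\Big(\frac{dG^2}{\epsilon^2}+D^3\Lambda^{11}\Big)\right),\qquad \Lambda=\log\Big(\frac{2DG}{\eta\epsilon}\Big(1+\frac\Delta{\delta\epsilon}\Big)\Big).$$

*Suppose also that $\Omega$ is convex with a known diameter bound $B$, and that $D\le d+1$. Then a variant replaces $D^3\Lambda^{11}$ by $d^2\operatorname{poly}(\Lambda,\log(2+B/\delta))$.*

Combining Theorem 5.2 with Propositions 4.3–4.5 gives three corollaries. Each holds with probability at least $3/4$.

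**Corollary 5.3.** *In the setting of Proposition 4.3, a feasible point satisfying (2) is found with*

$$\Big(1+\frac{B\Delta}{\delta\epsilon}\Big)\Big(\mathcal O\big(dG^2B^2\epsilon^{-2}\big)+\tilde{\mathcal O}(d^3)\Big)$$

*FQO calls. For convex $\Omega$, the term $d^3$ improves to $d^2$. The dependence on $B/r$ is polylogarithmic.*

**Corollary 5.4.** *In the setting of Proposition 4.4, suppose that $\mathbb B(x_0,r)\subseteq\Omega$. A feasible point satisfying (3) is found with $(1+\frac\Delta{\delta\epsilon})(\mathcal O(dG^2\epsilon^{-2})+\tilde{\mathcal O}(d^3))$ FQO calls, without evaluating $h$. The dependence on $H/\varsigma$ and $\delta/r$ is polylogarithmic.*

**Corollary 5.5.** *In the setting of Proposition 4.5, let $m$ and $p$ be fixed and $q(x_0)=0$. A feasible point satisfying (4) is found with $(1+\frac\Delta{\delta\epsilon})(\mathcal O(dG^2\epsilon^{-2})+\tilde{\mathcal O}(d^{6mp+3}))$ FQO calls, without knowing the coefficients of $q$. The dependence on $1/r$ is polylogarithmic.*

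*Remark 5.6.* The first term of Theorem 5.2 cannot be improved. For $\Omega=\mathbb R^d$ and $V=I$, a GFSP is a $(\delta,\epsilon)$-Goldstein stationary point. Xia & Yuan (2026, Theorem 2.2) show that finding one takes at least $c\,dG^2\Delta/(\delta\epsilon^3)$ queries whenever

$$C\epsilon\le\frac\Delta\delta\le\frac{G^2}\epsilon\qquad\text{and}\qquad d\ge\frac{C\Delta}{\delta\epsilon}\log\Big(2+\frac{G^2\Delta}{\delta\epsilon^3}\Big).$$

## 6. Conclusion

Hidden constraints leave the leading term of zeroth-order nonsmooth stochastic optimization unchanged, even when the feasible set is nonconvex, curved and exponentially thin. Our bounds count oracle calls only, and we have not optimized constants or logarithms. We do not know whether the term $D^3$ can be reduced to $dD$ on general sets, as it can for convex bodies when $D\le d+1$.

---

Appendix A collects supporting facts, and Appendix B proves the propositions of Section 4. Appendices C and D prove Theorems 5.1 and 5.2.

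## A. Supporting Lemmas

**Lemma A.1** (Lovász & Vempala, 2007, Section 5). *A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$. Moreover, $\Pr[Y\le0]\ge1/e$ and $\Pr[Y\ge t]\le e^{1-t}$.*

**Lemma A.2** (Brascamp & Lieb, 1976). *A density proportional to $\exp(-\lambda\|w\|^2/2+\langle a,w\rangle)$ on a convex body has covariance at most $I/\lambda$.*

We also use Gaussian concentration: a centered $L$-Lipschitz function of a standard Gaussian vector has $L^8$ norm at most $CL$.

We call $A$ *$v$-monotone in $U$* if $y\in A\cap U$, $t\ge0$ and $y+tv\in U$ together imply $y+tv\in A$.

**Lemma A.3.** *Let $A$ be $v$-monotone in $U$ for all $v\in\mathbb B(v_0,\mu)$, where $\|v_0\|\le1$. Let $E$ be the set of $y$ such that $\mathbb B(y,r)$ lies in $U$ and meets both $A$ and its complement. Then $\Pr[m+\sigma Z\in E]\le r/(\mu\sigma)$ for all $m$ and all $\sigma>0$.*

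*Proof.* If $v_0=0$, then $E$ is empty. Otherwise, suppose that $y$ and $y+tv_0$ lie in $E$, with $t>0$. Pick $y_1\in A\cap\mathbb B(y,r)$ and $y_2\in\mathbb B(y+tv_0,r)\setminus A$. Then $y_2-y_1=t(v_0+e)$ with $\|e\|\le2r/t$, and monotonicity forces $2r/t>\mu$. So each line parallel to $v_0$ meets $E$ in a set of diameter at most $2r/\mu$. The conditional Gaussian density on such a line is at most $1/(\sqrt{2\pi}\sigma)$. □

## B. Properties of the Approximate Stationarity

### B.1. Proof of Proposition 4.3

Suppose that (2) fails. By the minimax theorem, some $u\in\ker\Omega$ has $\langle g,u-x\rangle<-\epsilon$ for all $g\in\partial_\delta F(x)$. Let $\theta=\epsilon/(4GB)$ and $u'=(1-\theta)u+\theta x_0$, so that $\mathbb B(u',\theta r)\subseteq\ker\Omega$. The vector $w=(u'-x,\delta)/(2B)$ has norm at most $1$ and gives the field

$$X(y)=\frac{u'-y}{2\sqrt2B}.$$

Since $2\sqrt2B\eta\le\theta r$, the point $y+t(X(y)+\eta e)$ lies on a segment from $y$ to the kernel. Hence $X$ is inward. It is also descending with parameter $\epsilon/(6B)$, because

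$$\langle\nabla F(y),u'-y\rangle\le-\epsilon+G\theta B+G\delta\le-\epsilon/2.$$

This contradicts stationarity. □

### B.2. Proof of Proposition 4.4

Let $\mathcal S$ be $\partial_\delta F(x)$ if $x$ is not active, and the convex hull of $\partial_\delta F(x)\cup\frac\epsilon{\eta H}\partial_\delta h(x)$ if it is.

Suppose that $\operatorname{dist}(0,\mathcal S)\ge\epsilon$. Then some unit vector $w$ has inner product at most $-\epsilon$ with all of $\mathcal S$, so the constant field $w$ is descending. If $x$ is not active, the whole ball is feasible and $w$ is inward. If $x$ is active, then $\langle g',w+\eta e\rangle\le0$ for $g'\in\partial_\delta h(x)$ and $\|e\|\le1$. The mean value theorem for Clarke subgradients then shows that $w$ is inward. Both cases contradict stationarity.

Thus $\operatorname{dist}(0,\mathcal S)<\epsilon$, which settles the inactive case. In the active case, there are $g\in\partial_\delta F(x)$, $g'\in\partial_\delta h(x)$ and $\theta\in[0,1]$ with

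$$\Big\|(1-\theta)g+\frac{\theta\epsilon}{\eta H}g'\Big\|<\epsilon.$$

Here $\theta<1$ because $\eta H\le\varsigma/4$. With $\beta=\theta\epsilon/((1-\theta)\eta H)$ we obtain $\|g+\beta g'\|\le\epsilon+\beta\eta H$. It follows that $\beta\varsigma\le2G+\beta\varsigma/4$. Therefore $\beta\le4G/\varsigma$ and $\beta\eta H\le\epsilon$. □

### B.3. Proof of Proposition 4.5

In this proof, implied constants depend only on $q$ and $p$. If (4) fails, some unit vector $v$ with $J(x)v=0$ has $\langle g,v\rangle\le-\epsilon$ for all $g\in\partial_\delta F(x)$. Let $a=\det(JJ^\top)$ and

$$Y=\frac{a}{a(x)}\Big(v-J^\top(JJ^\top)^{-1}(Jv+q)\Big).$$

By the adjugate formula, $Y$ is a polynomial field of degree at most $2mp$. Its Taylor coefficients at $x$ are $\mathcal O(1)$, and $Y(x)=v+\mathcal O(r)$. In the variable $z=(y-x)/\delta$, its coefficient vector therefore has norm $1+\mathcal O(\delta)\le2$. So $X=c_PY/2$ is a field at $x$.

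On $\mathbb B(x,\delta)$ we have $Y=v+\mathcal O(\delta)$. For small $c_q$, this makes $X$ descending with parameter $c_P\epsilon/4$.

On the same ball, $JY=-(a/a(x))\,q$ and $a/a(x)\ge1/2$. Hence, for feasible $y$ in the ball and $t\le\eta\delta$,

$$\|q(y+t(X(y)+\eta e))\|\le(1-tc_P/4)\,r+\mathcal O(t\eta+t^2)\le r.$$

Thus $X$ is inward, a contradiction. □

## C. Analysis of the Normal Estimator

We prove Theorem 5.1. Each exceptional event below has probability $\mathcal O(\mu^2)$, so their union has probability at most $\mu$ when $\mu$ is small. We use $\Pr[\|Z\|>2\sqrt d]\le1/4$ repeatedly.

**Step 1: Cost and labels.** Each iteration of the loop in step 1 shrinks $J$ to at most $0.78$ of its length. There are therefore $\mathcal O(l^2)$ labels in total. Step 3 dominates the cost, with $\mathcal O(R^2l^2/\kappa^3)=\mathcal O(R^2l^8)$ queries.

Outside an exceptional event, all Gaussians drawn have norm at most $\mu^{-3}$. Every query then has norm at most $2+2\mu^{-3}\sum_k\rho_k\le3$.

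Call a label *accurate* if its estimate has error at most $0.05$. By Hoeffding's inequality, all labels are accurate outside an exceptional event. We stop the process at the first inaccurate label. Until then, mixed times have $P_k\in[0.35,0.65]$, so a failure of rejection sampling is also exceptional.

**Step 2: Endpoints.** We claim that $P_k\circ\gamma_k$ is at least $3/4$ at the left end of $I_k$ and at most $1/4$ at its right end. For $k=1$, this follows from $2\sqrt d\rho_1\le\mu$.

The endpoints of $\gamma_{k+1}$ are Gaussians of scale $\rho_k$, conditioned on events of probability at least $0.35$. By Lemma A.3, the ball of radius $2\sqrt d\rho_{k+1}$ around either one meets both $A$ and its complement with probability at most $6\sqrt d/(\mu n)\le6\mu^3$. A union bound over the levels proves the claim.

Consequently, $P_k\circ\gamma_k$ always drops by at least $0.1$ across $J$.

**Step 3: An oblivious reference process.** The *reference process* chooses $I_{k+1}$ uniformly among all $n$ cells of $I_k$ and draws $Z_k,Z_k'$ without conditioning.

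Given its past, the actual process chooses each cell with probability at most $1/27$. Each of its two Gaussians has relative density at most $1/0.35$. Since $0.35^{-2}\le9$, each level multiplies the likelihood ratio by at most $n/3$. So, on the event that $k$ levels are passed, the law of the chosen cells and Gaussians is at most $(n/3)^k$ times the reference law.

Under the reference law, condition on the cells and fix $t\in I_k$. The vectors $Z_i\cos\vartheta_i+Z_i'\sin\vartheta_i$ and $-Z_i\sin\vartheta_i+Z_i'\cos\vartheta_i$ are independent standard Gaussians, and $\rho_i\dot\vartheta_i=\pi/(2l^2)$. Hence $\gamma_k(t)$ and $\dot\gamma_k(t)$ are independent, with

$$\gamma_k(t)\sim\mathcal N\Big(tu,\sum_{i<k}\rho_i^2I\Big),\qquad \dot\gamma_k(t)\sim\mathcal N(u,\nu^2I),\qquad \nu^2=\frac{(k-1)\pi^2}{4l^4}\le\frac{25}{l^3}.\tag{6}$$

**Step 4: Termination.** Suppose that level $k\ge2$ is passed. Then $t^-$ is mixed, so $\mathbb B(\gamma_k(t^-),2\sqrt d\rho_k)$ meets both $A$ and its complement. By Step 3 and Lemma A.3, this has probability at most

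$$\Big(\frac n3\Big)^k\,\frac{2\sqrt d\rho_k}{\mu\rho_1}=\frac{2\sqrt d\,n}{3^k\mu}.$$

At $k=\lceil10l\rceil$, the bound is at most $4\mu^3$. So the algorithm reaches its step 3 outside an exceptional event.

**Step 5: Orientation.** At the final level $k$, define

$$h(t)=\rho_k\nabla P_k(\gamma_k(t))=\mathbb E\big[Z\,\mathbf 1[\gamma_k(t)+\rho_kZ\in A]\big].$$

Then $\|h\|\le1/2$. Also $\langle h,v\rangle\ge0$ for all $v\in\mathcal C$, because $P_k$ is nondecreasing along $v$. Since $|J|\le100l^2\rho_k$, Step 2 shows that the average of $\langle h,\dot\gamma_k\rangle$ over $J$ is at most $-\kappa$.

To pass from $\dot\gamma_k$ to $u$, let

$$\mathrm{err}(t)=\big(-\langle h,\dot\gamma_k-u\rangle-\|h\|/50\big)_+,\qquad\text{so that}\qquad \psi(h)\ge-\langle h,\dot\gamma_k\rangle-\mathrm{err}.$$

The vector $h(t)$ depends only on $\gamma_k(t)$. By (6), the reference expectation of $\mathrm{err}(t)$ is therefore at most $e^{-cl^3}$.

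The average of $\mathrm{err}$ over $J$ is at most $n$ times its average over $I_k$. By Step 3, its actual expectation is at most

$$\sum_{k\le\lceil10l\rceil}n^ke^{-cl^3}\le e^{Cl^2-cl^3}.$$

By Markov's inequality, this average is at most $\kappa/2$ outside an exceptional event. The average of $\psi(h)$ over $J$ is then at least $\kappa/2$. Since $\psi(h)\le3/2$, we have $\psi(h(t))\ge\kappa/4$ on at least a $\kappa/6$ fraction of $J$. Some sampled time falls in this set, except with probability $\mu^2$.

**Step 6: Estimation.** For a unit vector $e$, each summand of $\langle\hat h,e\rangle$ is dominated by $|\langle Z,e\rangle|$ and hence is subgaussian. Outside an exceptional event,

$$|\langle\hat h-h(t),e\rangle|\le\frac\kappa{1000R}$$

for all sampled times, all coordinate vectors $e$ and all normalized listed vectors $e$. This gives $\|\hat h-h(t)\|\le\kappa/1000$, and $\langle\hat h,v\rangle\ge-\kappa/1000$ for each listed $v$.

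The function $\psi$ is 3-Lipschitz, so the selected estimate has $\psi(\hat h)\ge\kappa/5$. Hence $\langle\hat h,u\rangle\le\|\hat h\|/50$ and $\|\hat h\|\ge\kappa/15$. Dividing by $\|\hat h\|$ yields (5). □

## D. Convergence Analysis of the ZOSFlow Method

We use the normalization of Section 5.2. For small $c_0$, the total number of probes is $\mathcal O(KD\epsilon^{-2}\log^2(1/\eta))\le1/\eta$. In addition,

$$16\sqrt D\le1/\eta,\qquad D(60\lambda)^2\le\eta^{-2},\qquad \sigma\sqrt d\le\epsilon/C_0.$$

Every path $\chi$ has speed at most $2$ and stays in $\mathbb B(x,1/2)$ up to time $1/4$.

### D.1. Probes Avoid the Boundary

Call $y$ *deep* if $\mathbb B(y,\eta^{14})$ lies in $\Omega$ or in its complement. Call $y$ *regular* if, for some $\|v_0\|\le1$, the set $\Omega$ is $v$-monotone in $\mathbb B(y,\eta/2)$ for all $v\in\mathbb B(v_0,\eta/2)$.

If $w^*$ gives an inward field at $x$, then every $y\in\mathbb B(x,3/4)$ is regular with $v_0=V(y-x)w^*$. Indeed, the field stays within $\eta/2$ of $v_0$ on $\mathbb B(y,\eta/2)$, and any segment can be split into short steps.

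Call a probe *bad* if its Gaussian has norm above $1/\eta$, or if the probe is regular but not deep.

**Lemma D.1.** *Given the past, each probe is bad with probability at most $3\eta^2$.*

*Proof.* The norm condition fails with probability at most $\eta^2$. Let $m$ be the center of the probe. If $\mathbb B(m,\sigma/\eta)$ contains no regular point, we are done. If it contains a regular point $y$, then $\mathbb B(m,\sigma/\eta+\eta^{14})\subseteq\mathbb B(y,\eta/2)$. Lemma A.3 bounds the remaining probability by $2\eta^{14}/(\eta\sigma)=2\eta^2$. □

In Sections D.2–D.4, we condition on an epoch starting at a deep point $x$ that is not a GFSP. Let $w^*$ give an inward descending field at $x$. Let $Q$ be the cross-polytope with vertices $w^*\pm\frac\eta2e_k$, where $e_1,\dots,e_D$ are the coordinate vectors.

### D.2. Validity of the Cuts

A cut in round $i$ is *admissible* if every vertex $w'$ of $Q$ satisfies $\|w'-w_i\|_{\Sigma_i^{-1}}\le30\lambda$. It is *valid* if its halfspace contains $Q$ and has $p_{i-1}$-mass at most $0.7$.

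**Lemma D.2.** *With probability $1-\mathcal O(\eta)$, every admissible cut in the epoch is valid.*

*Proof.* Except with probability $\mathcal O(\eta)$, no probe is bad and every $t_i$ exceeds $\eta^5$. Consider an admissible cut for which this holds so far. Then $a$ and $b$ are deep, and $\eta^5/2<s\le\eta^5$.

*Conditioning.* Admissibility gives $\|e_k\|_{\Sigma_i^{-1}}\le60\lambda/\eta$, so $\operatorname{tr}\Sigma_i^{-1}\le\eta^{-4}$. Therefore $\eta^6I\preceq S\preceq4I$. By the Lipschitz property of $V$,

$$\Big\|\frac{b-a}s-Mw_i\Big\|\le2\Big(2s+\frac\sigma\eta\Big)+\frac{2\sigma}{\eta s}\le9\eta^5.$$

Let $T=\Sigma_i+w_iw_i^\top$. Since $\|S^{-1/2}MT^{1/2}\|=1$, we have $\|S^{-1/2}Mw\|\le\|w\|_{T^{-1}}$ for all $w$. Thus $\bar u=S^{-1/2}Mw_i$ satisfies $\|\bar u\|\le1$ and $\|u-\bar u\|\le9\eta^2$. Likewise, every vertex $w'$ satisfies $\|S^{-1/2}Mw'\|\le30\lambda+1\le31\lambda$.

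*Separation.* Let $\mathcal C$ be the convex cone generated by $\mathbb B(Mw^*,\eta/2)$, and put

$$\Omega'=(\Omega\cap\mathbb B(a,\eta/2))+\mathcal C.$$

Then $\Omega'+\mathcal C\subseteq\Omega'$. By regularity, $\Omega'$ agrees with $\Omega$ on $\mathbb B(a,\eta/2)$.

Apply Theorem 5.1 to $S^{-1/2}(\Omega'-a)/s$, with $\mu=\eta^{10}$ and the list of vectors $S^{-1/2}Mw'$. These vectors lie in the cone $S^{-1/2}\mathcal C$. This cone contains the ball of radius $\eta^4/4$ around $\eta^3S^{-1/2}Mw^*$, a point of norm at most $1$. The two ball conditions hold because $a$ and $b$ are deep and $2s\mu\le\eta^{14}$.

On the success event of the theorem, every query corresponds to a point within $6s\le\eta/2$ of $a$. The runs on $\Omega'$ and $\Omega$ then coincide. So (5) holds with conditional probability at least $1-\eta^{10}$, and the halfspace contains $Q$.

*Mass.* For $w\sim p_{i-1}$, the variable $Y=\langle g,S^{-1/2}Mw\rangle$ is log-concave. It has $\mathbb EY^2=1$ and $\mathbb EY=\langle g,\bar u\rangle\le1/25$.

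If $\mathbb EY<-1/50$, Lemma A.1 shows that the cut removes mass at least $1/e$. Otherwise $Y$ has standard deviation at least $0.99$, and the same lemma gives

$$\Pr[Y<-1/50]\ge\frac1e-\frac{3/50}{0.99}>0.3.\qquad\square$$

### D.3. The Loss Estimates

Let $\tau$ be the last round of the epoch. Put $\phi_i=F(y_i'')-F(x)$ in clean rounds and $\phi_i=0$ otherwise.

**Lemma D.3.** *With probability at least $0.9$, the following hold for all $j\le\tau$:*

$$\sum_{i\le j}\langle\ell_i,w^*\rangle\le-j\epsilon+\frac{N\epsilon}8,\qquad \sum_{i\le j}\big(4\phi_i-\langle\ell_i,w_i\rangle\big)\le\frac{N\epsilon}8,\qquad \alpha^2\sum_{i\le j}\|\ell_i\|^2\le2.\tag{7}$$

*Proof.* For the analysis, extend $f(\cdot;\xi)$ to $\mathbb R^d$ by $y\mapsto\inf_{z\in\Omega}\{f(z;\xi)+L(\xi)\|y-z\|\}$. The mean $F$ is then 1-Lipschitz on $\mathbb R^d$. Let $F_\sigma=\mathbb EF(\cdot+\sigma Z)$.

Let $\tilde\ell_i$ be the formula for $\ell_i$ evaluated with this extension, so that $\ell_i=\tilde\ell_i\mathbf 1[\text{clean}]$. Write $\mathbb E_i$ for expectation given the history before round $i$. Write $q_i$ for the conditional probability that the round is not clean.

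*Moments and bias.* For fixed $\|w\|\le2$, Gaussian concentration and the Cauchy–Schwarz inequality give

$$\mathbb E_i\|\tilde\ell_i\|^2\le Cd,\qquad \mathbb E_i\langle\tilde\ell_i,w\rangle^2\le C,\qquad \mathbb E_i\big(\mathbb E_{\xi_i}\langle\tilde\ell_i,w\rangle\big)^4\le C.$$

Cleanness does not depend on $\xi_i$. Hölder's inequality therefore yields $|\mathbb E_i\langle\ell_i-\tilde\ell_i,w\rangle|\le Cq_i^{3/4}$. Gaussian integration by parts gives

$$\mathbb E_i\langle\tilde\ell_i,w\rangle=\mathbb E_i\langle\nabla F_\sigma(m_i),V(m_i-x)w\rangle=\mathbb E_i\langle\nabla F(y_i),V(m_i-x)w\rangle.$$

*The played field.* For $w=w_i$, this expectation equals $4(F_\sigma(\chi(1/4))-F_\sigma(x))$. We apply Hölder's inequality to $\phi_i$ as well and use $|F_\sigma-F|\le\sigma\sqrt d$. The result is

$$\mathbb E_i[4\phi_i-\langle\ell_i,w_i\rangle]\le C(q_i^{3/4}+\sigma\sqrt d).$$

*The comparator.* By Lemma A.3, $\partial\Omega\cap\mathbb B(x,3/4)$ has measure zero. So the descent inequality holds almost surely at $y_i$ when $y_i\in\Omega$ and $\sigma\|Z_i\|\le1/4$. The complementary event has probability at most $q_i+4\sigma\sqrt d$. Replacing $V(m_i-x)$ by $V(y_i-x)$ costs at most $\sigma\sqrt d$. Hence

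$$\mathbb E_i\langle\ell_i,w^*\rangle\le-\epsilon+C(q_i^{3/4}+\sigma\sqrt d).$$

*Summation.* The quantity $\mathbb E\sum_{i\le\tau}q_i$ is the expected number of cuts, which is at most $44\lambda$. By the inequalities of Hölder and Jensen,

$$\mathbb E\sum_{i\le\tau}q_i^{3/4}\le N^{1/4}(44\lambda)^{3/4}\le(44/C_0)^{3/4}N\epsilon.$$

The martingale parts of the first two sums in (7) have increments of variance at most $C$. By Doob's inequality, their maxima have expectation at most $C\sqrt N\le CN\epsilon/\sqrt{C_0}$. The third quantity in (7) has expectation at most $C\alpha^2dN\le C/C_0$. For large $C_0$, Markov's inequality completes the proof. □

### D.4. Progress in One Epoch

**Lemma D.4.** *With probability at least $1/2$, we have $\sum_{i\le\tau}\phi_i\le-3N\epsilon/32$.*

*Proof.* We work on the events of Lemmas D.2 and D.3. Call an index $j\le\tau$ *open* if $\sum_{i\le j}\langle\ell_i,w_i\rangle>-N\epsilon/2$. Every $j<\tau$ is open.

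Consider an open $j$ such that all $n_j$ cuts made so far are valid. Then $Q\subseteq\mathcal W$. Let $\mathcal Z_j$ be the normalizing integral of $p_j$.

Lemma A.2 applies to every linear tilt of $p_{i-1}$. So a clean round changes $\log\mathcal Z$ by at most

$$-\lambda\alpha\langle\ell_i,w_i\rangle+\tfrac12\lambda\alpha^2\|\ell_i\|^2.$$

A valid cut decreases $\log\mathcal Z$ by at least $1/3$. With (7), we obtain

$$\log\frac{\mathcal Z_j}{\operatorname{vol}\mathbb B(0,2)}\le\lambda-\lambda\alpha\sum_{i\le j}\langle\ell_i,w_i\rangle-\frac{n_j}3.$$

For $w\in Q$, we have $\|w\|^2/2\le1$ and $\alpha\sum_{i\le j}\langle\ell_i,w-w^*\rangle\le\frac\eta2\sqrt{2N}\le1$.

Let $Q'\subseteq Q$ be any translate of $Q/4$. It contains a ball of radius $\eta/(8\sqrt D)$, so $\operatorname{vol}Q'\ge e^{-\lambda}\operatorname{vol}\mathbb B(0,2)$. Combining these bounds, and then using openness and (7),

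$$\log p_j(Q')\ \ge\ \lambda\Big(\alpha\sum_{i\le j}\langle\ell_i,w_i-w^*\rangle-4\Big)+\frac{n_j}3\ \ge\ \lambda\Big(\frac{16j}N-14\Big)+\frac{n_j}3.\tag{8}$$

We next show that a cut in round $j+1$ is admissible. Let $\bar w$ and $\Sigma$ be the mean and covariance of $p_j$. Let $w'$ be the vertex of $Q$ that maximizes $\varrho=\|w'-\bar w\|_{\Sigma^{-1}}$. The affine function

$$Y(w)=\langle w'-\bar w,\Sigma^{-1}(w-\bar w)\rangle/\varrho$$

has mean $0$ and variance $1$ under $p_j$. It is at least $-\varrho$ on $Q$, and hence at least $\varrho/2$ on $Q'=\frac34w'+\frac14Q$. By (8) and Lemma A.1, $e^{-14\lambda}\le e^{1-\varrho/2}$. So $\varrho\le30\lambda$, as required.

By induction, all cuts of the epoch are valid. Suppose that $\tau$ were open. Then $\tau=N$ or $n_\tau\ge43\lambda$, and in either case (8) would give $p_\tau(Q')>1$. So $\tau$ is not open. The second inequality of (7) now yields

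$$4\sum_{i\le\tau}\phi_i\le-\frac{N\epsilon}2+\frac{N\epsilon}8.\qquad\square$$

### D.5. Proof of Theorem 5.2

**Correctness.** Consider any epoch, and let $\hat\phi$ be the average computed in its step 2. The change in $F$ is

$$\phi_i\mathbf 1[\hat\phi<0]\le\min\{\phi_i,0\}+|\hat\phi-\phi_i|,$$

or zero if no average is computed. By Assumption 3.2, the error term has expectation at most $(1/2+\sigma\sqrt d)/\sqrt N\le\epsilon/1000$. If the epoch starts at a deep point that is not a GFSP, Lemma D.4 shows that the first term has expectation at most $-3\epsilon/64\le-\epsilon/22$.

Let $\theta$ be the probability that the output is deep and not a GFSP. Summing over the epochs gives

$$-\Delta\le K\epsilon\Big(-\frac\theta{22}+\frac1{1000}\Big),$$

so $\theta\le0.122$.

The point $x_0$ is deep, and every other starting point is a probe. A feasible point that is not a GFSP is regular. So if the output is neither deep nor a GFSP, some probe was bad. By Lemma D.1, this has probability at most $3\eta$. The total failure probability is below $1/4$.

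**Query count.** An epoch makes at most $5N$ queries outside the cuts. It makes at most $44\lambda$ cuts, each costing $\mathcal O(\lambda^2\log^8(1/\eta))$ queries. Young's inequality gives

$$\lambda\epsilon^{-4/3}=(d\epsilon^{-2})^{2/3}(\lambda^3/d^2)^{1/3}\le d\epsilon^{-2}+\lambda^3/d^2.$$

Hence $N=\mathcal O(d\epsilon^{-2}+\lambda^3/d^2)$. Since $\log(1/\eta)=\mathcal O(\Lambda)$, the total is $\mathcal O(K(d\epsilon^{-2}+D^3\Lambda^{11}))$. Undoing the rescaling gives the stated bound.

**The convex variant.** We use the following result of Lee et al. (2018). Suppose that $\Omega$ is convex, $\mathbb B(x_0,\eta)\subseteq\Omega\subseteq\mathbb B(x_0,B)$ and $\operatorname{dist}(b,\Omega)>\zeta$. Then $d\operatorname{polylog}(dB/(\eta\zeta))$ membership queries yield, with probability at least $1-\zeta$, a unit vector $\mathbf n$ with $\langle\mathbf n,y-b\rangle\le\zeta$ for all $y\in\Omega$.

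Take $\zeta=\eta^{15}$, and use $g=-S^{1/2}\mathbf n/\|S^{1/2}\mathbf n\|$ in place of Algorithm 1. It suffices to verify (5) in the setting of Lemma D.2. There $b$ is deep and $\|S^{1/2}\mathbf n\|\ge\eta^3$.

Since $a\in\Omega$, we have $\langle g,u\rangle\le\zeta/(s\eta^3)\le2\eta^7$. For each vertex $w'$ of $Q$, regularity gives $a+\frac\eta4Mw'\in\Omega$. Therefore

$$\langle\mathbf n,Mw'\rangle\le\frac4\eta\big(\zeta+\|b-a\|\big)\le12\eta^4,$$

and so $\langle g,S^{-1/2}Mw'\rangle\ge-12\eta$. This proves (5).

For $D\le d+1$, the cuts of an epoch now cost $\tilde{\mathcal O}(d^2)$ queries in total, and $\lambda^3/d^2=\tilde{\mathcal O}(d)$. □
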